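\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assn}{Assumption A}
\newtheorem*{cond}{Condition C}

\newcommand{\inp}{\stackrel{p}{\rightarrow}}
\newcommand{\ind}{\stackrel{d}{\rightarrow}}
\newcommand{\vbeta}{\bm{\beta}}
\newcommand{\vgam}{\bm{\gamma}}
\newcommand{\hg}{\hat{\bm{\gamma}}}
\newcommand{\hb}{\hat{\bm{\beta}}}
\newcommand{\hQ}{\hat{\bm{Q}}}
\newcommand{\hs}{\hat{\sigma}^2}
\newcommand{\veps}{\bm{\epsilon}}
\newcommand{\vX}{\bm{X}}
\newcommand{\vQ}{\bm{Q}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vvc}{\bm{c}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{A Short Consistency Proof for Change Point Estimation in Panel Data with Time-Varying Individual Effects}
\author{Claude}
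\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Boldea, Drepper and Gan (2018), by which ordinary least-squares (OLS) recovers the number and dates of change points in a short panel although the individual effects are ignored. All parts of the theorem follow from one deterministic inequality: up to constants, the fit lost by imposing a partition is the largest squared jump that the single-period OLS estimates make inside its regimes. We also show by example that the theorem is false under a literal reading of its assumptions. Our proof uses a condition that the original proof uses implicitly, and we show that the conclusions of the theorem imply this condition. The proof therefore covers every data generating process for which the original statement is true.
\end{abstract}

\section{Introduction}

Panel regressions often omit individual characteristics that are correlated with the regressors. OLS then converges to the slope plus a bias, and the usual remedy is to difference or demean the data. Boldea, Drepper and Gan (2018), henceforth BDG, observe that no remedy is needed for dating changes, since the biased limit is itself a parameter whose change points can be estimated. Their Theorem 1 makes three claims for panels with many individuals and a fixed number of periods. OLS finds the change points if their number is known, an information criterion finds their number, and a fit with too many change points still contains the true ones.\footnote{A revised version appeared as Boldea, Drepper and Gan (2020). We have not examined its text. All statements below about the assumptions and the proof of BDG refer to the 2018 version.}

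Least-squares estimation of multiple change points in time series is studied by Bai and Perron (1998), and with endogenous regressors by Perron and Yamamoto (2015). For short panels, Bai (2010) dates a common change in means, while Qian and Su (2016) and Kaddoura and Westerlund (2023) estimate changes in slopes by Lasso methods. The consistency of information criteria is usually shown by treating models that are too small and models that are too large separately (see Nishii 1984; Yao 1988; Sin and White 1996), and we do so too.

The only proof of the BDG theorem known to us is the original one. It expands the sum of squared residuals into three terms involving the errors, the individual effects and two partitioned design matrices. It bounds these terms through the overlaps of estimated and true regimes, and then argues by contradiction. The information criterion requires a second expansion, over the sub-regimes created by spurious change points.

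Our main contribution is a proof that needs neither expansion. We compare each partition with the finest one, which has a separate coefficient in every period, rather than with the true one. Every candidate model is nested in this benchmark, so the comparison is exact and can be made before any limit is taken. What remains of the asymptotics is the convergence of finitely many cross-section regressions.

A second contribution is to determine what the theorem requires. The assumptions of BDG control the sample covariance of regressors and errors only after pooling over periods, and they put no rate on the convergence of the bias. Each omission admits a counterexample, so the statement cannot be proved exactly as printed. We isolate the missing condition and prove that it is necessary as well as sufficient. It holds automatically under the primitive assumptions that BDG give for independent individuals.

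The ingredients of our argument are not new. The decomposition of a restricted sum of squares into the unrestricted one plus a quadratic form is classical, and underlies the test of Chow (1960). Kaddoura (2026, footnote 4) notes it for panels with kinks, and remarks that least-squares therefore segments the unrestricted estimates. Qian and Su (2016) use the jumps of unrestricted estimates to construct Lasso weights. Our lower bound uses two adjacent periods that are forced to share a coefficient, an idea taken from Step 2 of the proof of BDG. What we add is the reduction of the whole theorem to a two-sided finite-sample bound, and the converse that this bound yields.

Section 2 states the bound and the theorem. Section 3 gives the counterexamples and the converse, and Section 4 concludes. The proofs are in Appendix A, and they use no result of BDG.

\textbf{Notation: } Bold symbols are vectors or matrices, and $\|\cdot\|$ is the Euclidean norm. A \textbf{partition} is a subset $B$ of $\D=\{1,\ldots,T-1\}$, where $t\in B$ means that one regime ends at $t$ and the next starts at $t+1$. A sequence of vectors $\vb_1,\ldots,\vb_T$ is \textbf{compatible} with $B$ if $\vb_t=\vb_{t+1}$ for all $t\in\D\setminus B$. A maximum over the empty set is zero. Limits are taken as $N\rightarrow\infty$ with $T$ fixed, and w.p.a.1 stands for ``with probability approaching one''.

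\section{Change point estimation}

Let $B^0=\{T_1^0<\cdots<T_{m^0}^0\}$ be the true partition, with regimes $I_1^0,\ldots,I_{m^0+1}^0$, which may be as short as one period. For $i=1,\ldots,N$, the model is
\begin{equation}\label{eq:model}
y_{it}=\vx_{it}'\vbeta_j^0+c_{it}+\epsilon_{it},\qquad t\in I_j^0,\qquad j=1,\ldots,m^0+1.
\end{equation}
Only $y_{it}$ and the $p\times1$ vector $\vx_{it}$ are observed. The individual effect $c_{it}$ may be correlated with $\vx_{it}$, and $\epsilon_{it}$ is an idiosyncratic error. Stacking over $i$ gives the $N\times1$ vectors $\vy_t,\vvc_t,\veps_t$ and the $N\times p$ matrix $\vX_t$.

The OLS fit of a partition $B$ is
\[
S(B)=\min\Big\{(NT)^{-1}\sum_{t=1}^T\|\vy_t-\vX_t\vb_t\|^2:\ \vb_1,\ldots,\vb_T\text{ compatible with }B\Big\}.
\]
Let $\hat B_m=\{\hat T_1<\cdots<\hat T_m\}$ minimize $S(B)$ among partitions with $m$ elements, and let $\hb_j$ be the OLS estimator in regime $j$ of $\hat B_{m^0}$. The estimated number of change points $\hat m$ minimizes
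\[
IC(m)=\log S(\hat B_m)+p_m^*\ell_{NT},\qquad m=0,\ldots,T-1.
\]
Ties may be broken by any rule. The constants $p_m^*$ are strictly increasing in $m$, as is the choice $3m+(m+1)p$ of BDG. The penalty is always taken to be \textit{admissible}, meaning that $\ell_{NT}>0$, $\ell_{NT}\rightarrow0$ and $N\ell_{NT}\rightarrow\infty$.

Our benchmark is the partition $\D$, which runs one regression per period. Define
\[
\hQ_t=N^{-1}\vX_t'\vX_t,\qquad \hg_t=(\vX_t'\vX_t)^{-1}\vX_t'\vy_t,\qquad \hs=S(\D),\qquad
J(B)=\max_{t\in\D\setminus B}\|\hg_{t+1}-\hg_t\|^2 .
\]
Because $IC(T-1)$ contains $\log\hs$, any statement about $\hat m$ presupposes that $\hs>0$ w.p.a.1. The following bound is purely algebraic and does not use model \eqref{eq:model}.

\begin{lemma}\label{lem1}
If all eigenvalues of $\hQ_1,\ldots,\hQ_T$ lie in $[\kappa,K]$, where $\kappa>0$, then for every partition $B$,
\[
\frac{\kappa}{2T}\,J(B)\ \leq\ S(B)-\hs\ \leq\ KT^2J(B).
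\]
\end{lemma}

The first assumption is the one under which BDG state their theorem.

\begin{assn}\label{a1}
For each $j$ and each $t\in I_j^0$:
(i) $(NT)^{-1/2}\sum_{s=1}^T\vX_s'\veps_s\ind\mathcal N(0,\bm V)$, with $\bm V$ positive definite;
(ii) $N^{-1}\veps_t'\vvc_t\inp0$;
(iii) $N^{-1}\vX_t'\vvc_t\inp\va_j^0$;
(iv) $\hQ_t\inp\vQ_j^0$, with $\vQ_j^0$ positive definite;
(v) the pseudo-true parameters $\vgam_j^0=\vbeta_j^0+(\vQ_j^0)^{-1}\va_j^0$ differ between adjacent regimes;
(vi) $(NT)^{-1}\sum_{s=1}^T\|\veps_s\|^2\inp\sigma^2_{\epsilon,T}$ and $(NT)^{-1}\sum_{s=1}^T\|\vvc_s\|^2\inp\sigma^2_{c,T}$.
All probability limits are finite constants.
\end{assn}

\begin{cond}
(i) $N^{-1}\vX_t'\veps_t\inp0$ for each $t$; (ii) $\hs>0$ w.p.a.1, and $\|\hg_{t+1}-\hg_t\|^2/\hs=o_p(\ell_{NT})$ whenever $t$ and $t+1$ lie in the same true regime.
\end{cond}

C(i) says that the errors are exogenous in each period. C(ii) says that the penalty dominates the sampling noise of the single-period estimates. Neither follows from A\ref{a1}, but the proof of BDG relies on both. It treats the normalized cross-product of the errors with the partitioned regressors as $o_p(1)$ for any partition, and for the partition $\D$ this is C(i). In Case 2 of its part (ii), it takes OLS to be $\sqrt N$-consistent for $\vgam_j^0$ on every sub-regime and the limit of the residual variance to be positive, which is stronger than C(ii).

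Condition C is easy to check. The next assumption is a weaker form of Assumption A2 of BDG.

\begin{assn}\label{a2}
For each $j$ and each $t\in I_j^0$, the vectors $(\vx_{it}',c_{it},\epsilon_{it})$ are independent over $i$ and have uniformly bounded fourth moments, with $E(\vx_{it}\epsilon_{it})=0$, $E(\vx_{it}c_{it})=\va_j^0$, $E(\vx_{it}\vx_{it}')=\vQ_j^0$ and $E(\epsilon_{it}^2)=\sigma_t^2$.
\end{assn}

\begin{lemma}\label{lem2}
Under A\ref{a1}, Condition C holds for every admissible penalty in either of the following cases:\\
(a) C(i) holds, $\sigma^2_{\epsilon,T}>0$, and $N^{-1/2}\vX_t'(\vy_t-\vX_t\vgam_j^0)=O_p(1)$ for each $j$ and each $t\in I_j^0$;\\
(b) A\ref{a2} holds.
\end{lemma}

\begin{theorem}\label{theo1}
Suppose that A\ref{a1} and C(i) hold.\\
(i) $P(\hat B_{m^0}=B^0)\rightarrow1$, and $\hb_j\inp\vgam_j^0$ for $j=1,\ldots,m^0+1$.\\
(ii) If C(ii) also holds, then $P(\hat m=m^0)\rightarrow1$.\\
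(iii) For $m^0<m\leq T-1$, $P(\hat B_m\supseteq B^0)\rightarrow1$.
\end{theorem}

These are the three parts of Theorem 1 of BDG. In particular, part (iii) says that w.p.a.1 there are indices $j_1,\ldots,j_{m^0}$ with $\hat T_{j_s}=T_s^0$ for all $s$. The reason behind all three parts is that $\hg_{t+1}-\hg_t$ has a non-zero limit exactly when $t$ is a true change point. By Lemma \ref{lem1}, a partition therefore loses a vanishing amount of fit if it contains $B^0$, and a non-vanishing amount otherwise. The penalty lies between the two. The proof of Theorem \ref{theo1} does not use A\ref{a1}(i)--(ii), which enter only in Lemma \ref{lem2}, and it also covers $m^0=0$.

\section{Necessity of the Conditions}

This section shows that the differences between Theorem \ref{theo1} and the printed statement of BDG cannot be avoided. In the three examples, $x_{it}=1$, $m^0=1$, $\beta_1^0=0$ and $\beta_2^0=1$, and all $\alpha_i$ and $\eta_{it}$ are independent standard normal variables. Then $\hat\gamma_t$ is the cross-section mean of $y_{it}$. The partition that merges only the periods $t$ and $t+1$ has
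\begin{equation}\label{eq:merge}
S(\D\setminus\{t\})-\hs=(\hat\gamma_{t+1}-\hat\gamma_t)^2/(2T).
\end{equation}
Each example satisfies A\ref{a1} with $V=1$, $Q_j^0=1$ and $a_j^0=0$, and its errors have mean zero and are independent of the individual effects.

\textbf{Example 1: part (i) fails without C(i). } Let $T=3$, $B^0=\{1\}$, $c_{it}=\alpha_i$ and
\[
(\epsilon_{i1},\epsilon_{i2},\epsilon_{i3})=(\eta_{i1},\ \eta_{i2}+2\xi,\ \eta_{i3}-2\xi),
\]
where $\xi=\pm1$ with equal probabilities, independently of all other variables. The shock $\xi$ cancels from the sum in A\ref{a1}(i), and A\ref{a1}(vi) holds with $\sigma^2_{\epsilon,T}=11/3$. By \eqref{eq:merge}, $S(\{1\})-\hs\inp16/6$, whereas $S(\{2\})-\hs\inp(1+2\xi)^2/6\leq9/6$. So the wrong date is chosen w.p.a.1.

\textbf{Example 2: part (ii) fails without C(ii). } Let $T=3$, $B^0=\{1\}$, $\epsilon_{it}=\eta_{it}$ and $c_{it}=\alpha_i+i^{-1/4}1\{t=3\}$. The term $i^{-1/4}$ has vanishing mean square over $i\leq N$, so it affects none of the limits in A\ref{a1}, and $\hs\inp2$. C(i) holds, so $\hat B_1=\{1\}$ w.p.a.1. However, $N^{1/4}(\hat\gamma_3-\hat\gamma_2)\inp4/3$. For any penalty with $\sqrt N\ell_{NT}\rightarrow0$, \eqref{eq:merge} gives
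\[
\sqrt N\,[IC(1)-IC(2)]\inp\frac{(4/3)^2}{6\cdot2}>0,
\]
so $P(\hat m=m^0)\rightarrow0$. This includes the BIC and HQIC penalties considered by BDG.

\textbf{Example 3: the indices in part (iii) depend on the sample. } Let $T=4$, $B^0=\{2\}$, $c_{it}=\alpha_i$, $\epsilon_{it}=\eta_{it}$ and $m=2$. By Theorem \ref{theo1}(iii), $\hat B_2$ is $\{1,2\}$ or $\{2,3\}$ w.p.a.1. By \eqref{eq:merge}, the choice depends on which of $(\hat\gamma_4-\hat\gamma_3)^2$ and $(\hat\gamma_2-\hat\gamma_1)^2$ is smaller. These are independent with the same continuous distribution, so $P(\hat T_1=2)$ and $P(\hat T_2=2)$ both tend to $1/2$. Part (iii) of BDG must therefore be read as a set inclusion, which is how their introduction describes it.

The next theorem shows that no weaker condition would exclude failures like those in Examples 1 and 2.

\begin{theorem}\label{theo2}
Suppose that A\ref{a1} holds and that $\ell_{NT}$ is admissible. If the conclusion of Theorem \ref{theo1}(i) holds, and the conclusion of Theorem \ref{theo1}(ii) holds with the penalty $a\ell_{NT}$ for every constant $a>0$, then Condition C holds.
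\end{theorem}

BDG state their theorem for all admissible penalties, and $a\ell_{NT}$ is admissible whenever $\ell_{NT}$ is. Hence a process satisfying A\ref{a1} satisfies their conclusions, with part (iii) read as above, \textit{if and only if} it satisfies Condition C for all admissible penalties.

\section{Conclusion}

In a short panel, the OLS fit of a partition is determined up to constants by the jumps of the single-period estimates inside its regimes. This one fact gives the consistency of the change point estimators and of the information criterion, and it shows what these results require. The dates are recovered once the single-period estimates converge to the pseudo-true parameters. Their number is recovered if, in addition, the penalty dominates the squared jumps of these estimates within the true regimes, relative to the residual variance.

\section*{Bibliography}
Bai, J. (2010). Common breaks in means and variances for panel data. \textit{Journal of Econometrics} 157, 78-92.\\
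Bai, J. and Perron, P. (1998). Estimating and testing linear models with multiple structural changes. \textit{Econometrica} 66, 47-78.\\
Boldea, O., Drepper, B. and Gan, Z. (2018). Change point estimation in panel data with time-varying individual effects. arXiv:1808.03109.\\
Boldea, O., Drepper, B. and Gan, Z. (2020). Change point estimation in panel data with time-varying individual effects. \textit{Journal of Applied Econometrics} 35, 712-727.\\
Chow, G. C. (1960). Tests of equality between sets of coefficients in two linear regressions. \textit{Econometrica} 28, 591-605.\\
Kaddoura, Y. (2026). Estimating kinks in panel data models. arXiv:2608.07162, revised version.\\
Kaddoura, Y. and Westerlund, J. (2023). Estimation of panel data models with random interactive effects and multiple structural breaks when $T$ is fixed. \textit{Journal of Business \& Economic Statistics} 41, 778-790.\\
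Nishii, R. (1984). Asymptotic properties of criteria for selection of variables in multiple regression. \textit{Annals of Statistics} 12, 758-765.\\
Perron, P. and Yamamoto, Y. (2015). Using OLS to estimate and test for structural changes in models with endogenous regressors. \textit{Journal of Applied Econometrics} 30, 119-144.\\
Qian, J. and Su, L. (2016). Shrinkage estimation of common breaks in panel data models via adaptive group fused Lasso. \textit{Journal of Econometrics} 191, 86-109.\\
Sin, C.-Y. and White, H. (1996). Information criteria for selecting possibly misspecified parametric models. \textit{Journal of Econometrics} 71, 207-225.\\
Yao, Y.-C. (1988). Estimating the number of change-points via Schwarz' criterion. \textit{Statistics and Probability Letters} 6, 181-189.

\section*{Appendix A}

\begin{proof}[Proof of Theorem \ref{theo1}]
Evaluating the sum of squares at the true slopes gives $\hs\leq2(NT)^{-1}\sum_t(\|\vvc_t\|^2+\|\veps_t\|^2)$. So by A\ref{a1}(iv) and (vi), there are constants $0<\kappa<K$ such that w.p.a.1,
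\begin{equation}\label{eq:bounds}
\hs\leq K,\quad\text{and all eigenvalues of }\hQ_1,\ldots,\hQ_T\text{ lie in }[\kappa,K].
\end{equation}
By A\ref{a1}(iii)--(iv) and C(i), for $t\in I_j^0$,
\begin{equation}\label{eq:limit}
\hg_t=\vbeta_j^0+\hQ_t^{-1}N^{-1}\vX_t'(\vvc_t+\veps_t)\inp\vgam_j^0 .
\end{equation}
Hence $J(B)\inp0$ if $B\supseteq B^0$, and by A\ref{a1}(v), $J(B)$ has a positive constant probability limit otherwise. There are finitely many partitions, so by Lemma \ref{lem1} there is a constant $\delta>0$ such that w.p.a.1, for all $B$,
\begin{equation}\label{eq:sep}
S(B)-\hs<\delta\quad\Longleftrightarrow\quad B\supseteq B^0 .
\end{equation}

\textbf{Parts (i) and (iii).} If $m\geq m^0$, some partition with $m$ elements contains $B^0$. Since $\hat B_m$ fits at least as well, \eqref{eq:sep} gives $\hat B_m\supseteq B^0$ w.p.a.1. For $m=m^0$ this means $\hat B_{m^0}=B^0$, in which case
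\begin{equation}\label{eq:avg}
\hb_j=\Big(\sum_{s\in I_j^0}\hQ_s\Big)^{-1}\sum_{s\in I_j^0}\hQ_s\hg_s .
\end{equation}
The right-hand side converges in probability to $\vgam_j^0$ by \eqref{eq:limit} and A\ref{a1}(iv).

\textbf{Part (ii).} Let $R(B)=\log[S(B)/\hs]\geq0$. By $\log(1+z)\leq z$, Lemma \ref{lem1} and C(ii), w.p.a.1 we have $R(B^0)\leq KT^2J(B^0)/\hs=o_p(\ell_{NT})$. Since $0\leq R(\hat B_{m^0})\leq R(B^0)$,
\[
IC(m)-IC(m^0)=R(\hat B_m)+\big[p_m^*-p_{m^0}^*+o_p(1)\big]\ell_{NT}.
\]
If $m>m^0$, the first term is non-negative and the second is positive w.p.a.1. If $m<m^0$, then $\hat B_m$ cannot contain $B^0$. By \eqref{eq:bounds} and \eqref{eq:sep}, the first term is then at least $\log(1+\delta/K)$ w.p.a.1, while the second is $o_p(1)$. So $m^0$ is the unique minimizer of $IC$ w.p.a.1.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem1}]
The residual $\vy_t-\vX_t\hg_t$ is orthogonal to the columns of $\vX_t$. By Pythagoras' theorem,
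\[
S(B)-\hs=\min\ T^{-1}\sum_{t=1}^T(\hg_t-\vb_t)'\hQ_t(\hg_t-\vb_t),
\]
where the minimum is over sequences compatible with $B$.

\textbf{Lower bound.} If $t\in\D\setminus B$, then $\vb_{t+1}=\vb_t$, so the terms $t$ and $t+1$ of the sum add up to at least
\[
\kappa\big(\|\hg_t-\vb_t\|^2+\|\hg_{t+1}-\vb_t\|^2\big)\geq\tfrac{\kappa}{2}\|\hg_{t+1}-\hg_t\|^2 .
\]
Now maximize over $t\in\D\setminus B$.

\textbf{Upper bound.} Take $\vb_t=\hg_s$, where $s$ is the first period of the regime of $B$ that contains $t$. This sequence is compatible with $B$. By the triangle inequality, $\|\hg_t-\vb_t\|\leq T\sqrt{J(B)}$, so each term of the sum is at most $KT^2J(B)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem2}]\hfill\\
\textbf{Case (a).} For $t\in I_j^0$, we have $\hg_t-\vgam_j^0=\hQ_t^{-1}N^{-1}\vX_t'(\vy_t-\vX_t\vgam_j^0)=O_p(N^{-1/2})$, so $J(B^0)=O_p(N^{-1})$. The residual in period $t$ is $\veps_t+\bm v_t$, where $\bm v_t=\vvc_t+\vX_t(\vbeta_j^0-\hg_t)$, and $N^{-1}\veps_t'\bm v_t\inp0$ by A\ref{a1}(ii) and C(i). From $\|\veps_t+\bm v_t\|^2\geq\|\veps_t\|^2+2\veps_t'\bm v_t$ and A\ref{a1}(vi), we get $\hs\geq\sigma^2_{\epsilon,T}+o_p(1)$. Thus $\hs>0$ w.p.a.1, and $J(B^0)/\hs=O_p(N^{-1})=o_p(\ell_{NT})$.

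\textbf{Case (b).} We verify the hypotheses of case (a). For $t\in I_j^0$, consider the two sequences
\[
\vx_{it}\epsilon_{it}\qquad\text{and}\qquad
\vx_{it}(y_{it}-\vx_{it}'\vgam_j^0)=\vx_{it}\epsilon_{it}+\vx_{it}c_{it}-\vx_{it}\vx_{it}'(\vQ_j^0)^{-1}\va_j^0 .
\]
Each is independent over $i$, with mean zero and bounded variance. By Chebyshev's inequality, its sum over $i$ is $O_p(\sqrt N)$. The same inequality gives $\sigma^2_{\epsilon,T}=T^{-1}\sum_t\sigma_t^2$. If this were zero, all errors would vanish almost surely, and $\bm V$ in A\ref{a1}(i) would not be positive definite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo2}]
We may use \eqref{eq:bounds}, which was derived from A\ref{a1} alone.

\textbf{C(ii).} Fix $a>0$ and use the penalty $a\ell_{NT}$. W.p.a.1, $\hat B_{m^0}=B^0$ and $IC(m^0)\leq IC(T-1)$, so that
\[
0\leq R(B^0)\leq a\,(p_{T-1}^*-p_{m^0}^*)\,\ell_{NT}.
\]
As $a$ is arbitrary, $R(B^0)=o_p(\ell_{NT})$. By the lower bound in Lemma \ref{lem1} and $e^z-1\leq2z$ on $[0,1]$, w.p.a.1,
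\[
\frac{\kappa}{2T}\,\frac{J(B^0)}{\hs}\leq e^{R(B^0)}-1\leq2R(B^0)=o_p(\ell_{NT}).
\]

\textbf{C(i).} The last display and \eqref{eq:bounds} give $J(B^0)\inp0$, so $\hg_s-\hg_t\inp0$ for all $s,t\in I_j^0$. The identity \eqref{eq:avg} holds w.p.a.1, so $\hb_j-\hg_t\inp0$. Since $\hb_j\inp\vgam_j^0$ by hypothesis, $\hg_t\inp\vgam_j^0$. By A\ref{a1}(iii)--(iv),
\[
N^{-1}\vX_t'\veps_t=\hQ_t(\hg_t-\vbeta_j^0)-N^{-1}\vX_t'\vvc_t\inp\vQ_j^0(\vgam_j^0-\vbeta_j^0)-\va_j^0=0.\qedhere
\]
\end{proof}

\end{document}
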